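# In-sample forecasting with many small segments

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In-sample forecasting predicts outstanding claims from the assumption that underwriting date and reporting delay are independent. When this fails for a portfolio, it can be imposed within segments instead. This paper determines how far segmentation can be taken. We consider $k$ independent Poisson segments with at most $n$ expected claims in total. Each segment has its own size and its own two distributions, which need not be smooth but satisfy a common overlap condition. The minimax root mean squared error for the number of outstanding claims is shown to be of order
$$(n\log n)^{1/2}+\min\{n,\;k/\log(e+k^2/n)\}.$$
Uniformly consistent forecasting is therefore possible if and only if $k=o(n\log n)$, which allows more segments than claims. If the expected segment sizes range over a fixed compact interval of positive numbers, and the densities are only required to lie between $1/b$ and $b$, the minimax error is $k\exp[-\{2+o(1)\}(a\log k)^{1/2}]$, where $a=\log\{(b+1)/(b-1)\}$. We also find the exact finite-sample mean of the chain-ladder forecast after one fictitious claim has been added to the data.

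*Some key words*: Chain-ladder; Chebyshev polynomial; Covariate; Minimax rate; Random truncation; Time reversal.

## 1. INTRODUCTION

A claim with underwriting date $X$ and reporting delay $Y$ is known to the insurer only if $X+Y$ precedes the date of data collection. The known claims thus fill one half of a square, and the outstanding claims fill the other. If $X$ and $Y$ are independent, the first half determines the second. Hiabu et al. (2016) used time reversal to turn this observation into two one-dimensional smoothing problems. In their motor insurance data, however, the evidence was against independence. They named covariates as one possible extension, and noted that integrals over the forecast region still needed a theory.

We study the integral over the whole forecast region when independence holds only given a categorical covariate, such as a tariff cell or the identity of the policyholder. No relation between the resulting segments is assumed. A finer segmentation allows for more heterogeneity but leaves fewer claims in each triangle. The forecast from a small triangle is biased, and the biases accumulate over segments. The question is how much of this loss is unavoidable.

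Theorem 1 gives the answer up to constants, for every number $k$ of Poisson segments and every bound $n$ on the expected number of claims. It assumes an overlap condition which holds, for example, when the densities are uniformly bounded away from zero and infinity. The order of the minimax error is the same as for a single triangle as long as $k=O\{(n\log n)^{1/2}\}$, and in this range a simple correction of chain-ladder is rate optimal. That forecast can be inconsistent when $k$ is proportional to $n$. Nevertheless a uniformly consistent forecast exists, and continues to exist as long as $k=o(n\log n)$. Beyond this point none exists, even if all densities belong to a known smooth one-parameter family.

The total can thus be forecast when a typical segment is too small for its densities to be estimated. Theorem 3 treats the case where every segment has an expected size of order one and densities between fixed positive bounds. The optimal relative error then decays faster than any power of $1/\log k$ and more slowly than any power of $1/k$. This rate is caused by the corners of the triangle, and we find the exact constant in its exponent.

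## 2. SEGMENTED FORECASTING AND RELATED WORK

Continuous versions of chain-ladder were developed by Martínez-Miranda et al. (2013), Lee et al. (2015) and Hiabu et al. (2016). Hiabu (2017) relates the classical method to hazard estimation in reversed time, a device used for right-truncated data by Lagakos et al. (1988). Forecasting the total in one triangle amounts to estimating a truncation probability; see Woodroofe (1985), Keiding & Gill (1990) and He & Yang (1998). The asymptotic theory in these papers concerns one large sample.

Ajne (1994) studied when pooled and segmented chain-ladder forecasts agree. Covariates have otherwise mostly been handled through regression models for the delay (Crevecoeur et al., 2019; Calcetero-Vanegas et al., 2023). The doubly robust method of Wang et al. (2024) allows covariate-induced dependent truncation, but needs a consistent estimator of at least one conditional distribution. Such an estimator is not available when segments are small and unrelated.

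The closest result known to us concerns a different functional. For an average treatment effect with $k$ covariate levels and propensity scores bounded away from zero and one, Zeng et al. (2024) bound the error of standard estimators by a multiple of $n^{-1/2}+k/n$. They also give a minimax lower bound of order $n^{-1/2}+k/(n\log n)$. In our problem each level carries two unknown functions, observation probabilities tend to zero in the corners, and unobserved claims leave no record. The factor $\log n$ in the first term of our rate is the familiar cost of inverse weighting at the edge of integrability (Khan & Tamer, 2010). Our contribution is the dependence on $k$.

Several of our tools are borrowed. The combination of polynomial approximation and moment-matching priors is due to Lepski et al. (1999) and Cai & Low (2011). Logarithmic gains for functionals of large discrete distributions were found by Valiant & Valiant (2011), Jiao et al. (2015) and Wu & Yang (2016, 2019). The weights in §5 extrapolate to a larger sample in the spirit of Good & Toulmin (1956) and Orlitsky et al. (2016). Adding one to a risk set is a known device; see Stute & Wang (2008). For a two-by-two table, the forecast in §4 reduces to the capture–recapture estimator of Chapman (1951).

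## 3. MODEL

Time is scaled so that the observed triangle is $\mathcal I=\{(x,y):x,y\ge0,\ x+y\le1\}$ and the forecast region is $\mathcal J=[0,1]^2\setminus\mathcal I$. The claims of segment $j$ form a Poisson process $\Pi_j$ on the square with mean measure
$$\Lambda_j=\lambda_j\,F_{1j}\otimes F_{2j}\qquad(j=1,\dots,k),$$
where $\lambda_j\ge0$ and $F_{1j},F_{2j}$ are continuous distribution functions on $[0,1]$. The processes are independent. We observe the $N_j$ points of $\Pi_j$ in $\mathcal I$, with their segment labels. Given $N_j$, these form a truncated sample as in Hiabu et al. (2016).

The quantity to be forecast is $R=\sum_j\Pi_j(\mathcal J)$. For a class $\mathcal P$ of portfolios, the minimax error is
$$\mathcal E(\mathcal P)=\inf_{\hat R}\sup_{\mathcal P}\{E(\hat R-R)^2\}^{1/2},$$
where the infimum is over all functions of the observations. Randomized forecasts may be allowed, since averaging over the randomization does not increase the error.

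We omit the index $j$ when discussing one segment. Let $X\sim F_1$ and $Y\sim F_2$ be independent. The probabilities that a claim is observed, given its underwriting date or its delay, are
$$p(x)=F_2(1-x),\qquad q(y)=F_1(1-y).$$
Fix $B\ge4$ and $b>1$. We consider three alternative conditions.

*Condition* 1. Both $F_1(1/2)$ and $F_2(1/2)$ are at least $1/B$, and $\mathrm{pr}\{p(X)\le v\}\le Bv$ and $\mathrm{pr}\{q(Y)\le v\}\le Bv$ for all $v>0$.

*Condition* 2. Each of $F_1(1/2)$, $F_2(1/2)$, $p(X)$ and $q(Y)$ is at least $1/B$, almost surely.

*Condition* 3. The distributions $F_1$ and $F_2$ have densities with values in $[1/b,b]$.

Condition 1 is our main assumption. It follows from Condition 2, and from Condition 3 when $B\ge\max(2b,b^2)$. For $l=1,2$, let $\mathcal P_l(n,k)$ be the class of portfolios with $\sum_j\lambda_j\le n$ in which every segment satisfies Condition $l$.

Aggregated triangles are included. If there are $d$ periods, place a claim with cohort $i$ and delay class $l$ uniformly in the square of side $1/(2d)$ with lower left corner $\{(i-1)/d,(l-1)/d\}$. It is then observed exactly when $i+l\le d+1$. Condition 2 holds if the first cohort and the first delay class each have probability at least $1/B$.

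The segment labels cannot be discarded. To see this, consider the intensity $\lambda_0g_1(x)g_2(y)$, where
$$g_1(x)=1+(v^{-1}-1)I(x>1-\epsilon),\qquad g_2(y)=1+(v-1)I(y<\epsilon).\tag{1}$$
On $\mathcal I$ it equals $\lambda_0v$ in the strip $[0,1-\epsilon]\times[0,\epsilon)$ and $\lambda_0$ elsewhere, while
$$\Lambda(\mathcal J)=\lambda_0\{1/2+\epsilon(1-\epsilon)(v^{-1}-1)\}.\tag{2}$$
If segments differ only in $v$, the law of the pooled data depends on $\sum_jv_j$, whereas $E(R)$ depends on $\sum_j1/v_j$.

## 4. A CORRECTED CHAIN-LADDER FORECAST IN REVERSED TIME

Let $(X_i,Y_i)$ $(i=1,\dots,N)$ be the observed claims of a segment, and put $S_i=1-X_i$. In reversed time, claim $i$ enters at $Y_i$ and exits at $S_i$, so the exposure is
$$Z(t)=\sum_{i=1}^NI(Y_i<t\le S_i).$$
Define
$$V=\prod_{i=1}^N\Big\{1+\frac1{Z(S_i)}\Big\},\qquad\tilde R=\sum_{j=1}^k(V_j-1-N_j).\tag{3}$$
Unlike the ordinary chain-ladder forecast, $\tilde R$ is always finite.

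The path of $Z$ crosses each level equally often upwards and downwards, so $V$ can also be written as a product over entries. For aggregated data this product telescopes to
$$V=\Big(1+\sum_{i\le d}C_{i,1}\Big)\prod_{l=1}^{d-1}\frac{1+\sum_{i\le d-l}C_{i,l+1}}{1+\sum_{i\le d-l}C_{i,l}},$$
where $C_{i,l}$ counts the claims of cohort $i$ with delay class at most $l$. This is the chain-ladder estimate of the total after one fictitious claim has been placed in the first cell.

The mean of (3) can be found exactly. Call a point of $\mathcal J$ linked to the sample if it belongs to
$$\mathcal L=\{(x,y)\in\mathcal J:\ Z(t)>0\text{ for all }t\in(1-x,y]\}.$$

PROPOSITION 1. *For every $\lambda\ge0$ and all continuous $F_1$ and $F_2$,*
$$E(V-1-N)=E\{\Pi(\mathcal L)\}.$$

The forecast is therefore exactly unbiased for the number of linked outstanding claims, with no overlap condition. Its bias is minus the expected number of unlinked ones.

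PROPOSITION 2. *Under Condition* 1*, for a constant $C$ depending only on $B$,*
$$0\le\lambda-E(V-1)\le\min(\lambda,2B^2),\qquad\mathrm{var}(V)\le C\lambda\log(e+\lambda).$$
*If $F_1$ and $F_2$ are uniform and $\lambda\ge1$, then $\lambda-E(V-1)\ge1/e$.*

All proofs are in the Appendix. By Proposition 2, the error of $\tilde R$ over $\mathcal P_1(n,k)$ is at most of order $(n\log n)^{1/2}+\min(n,k)$. For $k\le n$ uniform segments of size $n/k$, it underestimates by at least $k/e$ on average.

## 5. BIAS REDUCTION BY EXTRAPOLATION

A larger sample would link more points. We now construct a forecast whose bias bound is the one that a sample about $L$ times as large would give.

Let $\mathcal C=[0,1/2]^2$, which lies in $\mathcal I$. For $x>1/2$ put
$$c_1(x)=\Lambda([0,1/2]\times[0,1-x])=\lambda F_1(1/2)p(x),\qquad\mu_1(dx)=\lambda p(x)F_1(dx).$$
Thus $\mu_1$ is the mean measure of the observed underwriting dates. Define $c_2$ and $\mu_2$ by exchanging the coordinates. Under Condition 1, $p(X)$ and $q(Y)$ are almost surely positive, and hence
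$$\lambda=\Lambda(\mathcal C)\Big\{1+\int_{1/2}^1\frac{\mu_1(dx)}{c_1(x)}\Big\}\Big\{1+\int_{1/2}^1\frac{\mu_2(dy)}{c_2(y)}\Big\},\tag{4}$$
because the two braces equal $1/F_1(1/2)$ and $1/F_2(1/2)$. The difficulty lies in the reciprocals of the Poisson means $c_1$ and $c_2$.

Let $T_L$ be the Chebyshev polynomial of degree $L\ge1$. Define coefficients $w_i$ and weights $\psi_L$ by
$$\Phi_L(v)=\Big\{\frac{1-T_L(v)}{L^2(1-v)}\Big\}^2=\sum_{i=0}^{2L-2}w_iv^i,\qquad
\psi_L(z)=\frac1{z+1}\Big\{1-\sum_{i=0}^{2L-2}w_i\Big(\frac12-\frac i{4L}\Big)^{z+1}\Big\}.$$
Allocate each claim in $\mathcal C$ independently and with equal probabilities to one of three groups, numbered 0, 1 and 2. Let $Z_0$ be the size of group 0. Let $Z_1(x)$ count the claims of group 1 with $Y_i\le1-x$, and let $Z_2(y)$ count those of group 2 with $X_i\le1-y$. Summing over observed claims, put
$$\hat I_1=\frac13\sum_{X_i>1/2}\psi_L\{Z_1(X_i)\},\qquad\hat I_2=\frac13\sum_{Y_i>1/2}\psi_L\{Z_2(Y_i)\},$$
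and
$$\hat\lambda_L=3Z_0(1+\hat I_1)(1+\hat I_2),\qquad\hat R_L=\sum_{j=1}^k(\hat\lambda_{L,j}-N_j).\tag{5}$$

PROPOSITION 3. *Under Condition* 1*, for every $L\ge1$ and a constant $C$ depending only on $B$,*
$$0\le\lambda-E(\hat\lambda_L)\le192B^2/L,\qquad\mathrm{var}(\hat\lambda_L)\le C\lambda\{\log(e+\lambda)+e^{13(L-1)}\}.$$
*Under Condition* 2*, $\mathrm{var}(\hat\lambda_L)\le C\{\lambda+e^{13(L-1)}\}$.*

The bias bound holds for segments of every size. The increase in variance makes a large $L$ useless for a single segment, but it can be afforded in a sum over many.

## 6. MINIMAX THEORY

### 6·1. *Segments of arbitrary size*

Write $\ell=\log(e+k^2/n)$.

THEOREM 1. *There are positive constants $c$ and $C$, depending only on $B$, such that the following hold for all $n\ge2$ and $k\ge1$.*

(i) *With $r(n,k)=(n\log n)^{1/2}+\min(n,k/\ell)$,*
$$c\,r(n,k)\le\mathcal E\{\mathcal P_1(n,k)\}\le C\,r(n,k).$$
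*The upper bound is attained by $\hat R_L$ with $L=1+\lfloor\ell/26\rfloor$ if $k\le n\ell$, and by the forecast zero otherwise.*

(ii) *Let $\phi\le3$ be a probability density supported on $[1/2,1]$. Consider the subclass of $\mathcal P_1(n,k)$ in which every $F_{1j}$ and $F_{2j}$ has a density of the form $(1+t\phi)/(1+t)$ with $0\le t\le1$. Its minimax error is at least $c\min(n,k/\log n)$.*

COROLLARY 1. *For any sequence $k=k(n)$, $\mathcal E\{\mathcal P_1(n,k)\}=o(n)$ if and only if $k=o(n\log n)$.*

The function $\phi$ may be infinitely differentiable. When $k\ge n^{1/2+\delta}$ for a fixed $\delta>0$, the rates in (i) and (ii) agree. In that range, knowing that the densities belong to this smooth family does not improve the rate.

The corners of the triangle affect both terms of $r(n,k)$, as the next result shows.

THEOREM 2. *For all $n\ge2$ and $k\ge1$, the ratio of $\mathcal E\{\mathcal P_2(n,k)\}$ to*
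$$n^{1/2}+\min(n,k/\log n)$$
*lies between two positive constants depending only on $B$.*

The lower bound in Theorem 2 uses only two-by-two tables. The theorem therefore also gives the minimax rate for stratified two-list population size estimation (Sekar & Deming, 1949). This is under Poisson sampling, with lists that are independent within strata and capture probabilities of at least $1/B$.

### 6·2. *Segments of bounded size*

If each segment is a single policyholder, it is natural to let the number of segments grow while their sizes stay bounded. Fix $0<\lambda_-<\lambda_+<\infty$. Let $\mathcal P_3(k)$ be the class of portfolios in which every segment satisfies Condition 3 and $\lambda_-\le\lambda_j\le\lambda_+$.

THEOREM 3. *Let $a=\log\{(b+1)/(b-1)\}$. As $k\to\infty$,*
$$\mathcal E\{\mathcal P_3(k)\}=k\exp\big[-\{2+o(1)\}(a\log k)^{1/2}\big].$$

The constant in the exponent does not depend on $\lambda_-$ or $\lambda_+$. Example (1) explains its value. Among $k$ segments, the largest number of claims in a strip of width $\epsilon$ is about $D=\log k/\log(1/\epsilon)$, so about $D$ moments of the $v_j$ can be learned. These determine the average of $1/v_j$ to within about $e^{-aD}$. By (2), the error per segment is then about $\epsilon e^{-aD}$, which is largest when $\log(1/\epsilon)=(a\log k)^{1/2}$. The upper bound shows that no other configuration, including those involving both corners, gives a worse exponent.

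## 7. CONCLUDING REMARKS

The corrected forecast (3) needs no tuning and can be computed by any chain-ladder routine. The forecast (5) and the one constructed for Theorem 3 serve to establish what is attainable. Their constants have not been optimized, and we make no claim about their performance at realistic sample sizes. The forecast for Theorem 3 also requires knowledge of $b$, $\lambda_-$ and $\lambda_+$.

Our results concern claim numbers, and assume independent Poisson segments with delays confined to the square. Claim amounts, dependence between segments and overlap weaker than Condition 1 are not covered. The exact constant in Theorem 1 remains open.

## APPENDIX

### A·1. *Preliminaries*

Except in §A·7, $c$ and $C$ denote positive constants that depend at most on $B$ and may change from line to line. Under Condition 1, every nonincreasing $g\ge0$ satisfies
$$Eg\{p(X)\}\le B\int_0^1g(v)\,dv,\tag{A1}$$
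because the upper level sets of $g$ are intervals starting at zero. The same holds for $q(Y)$.

If $Z$ is Poisson with mean $u$ and $r$ is a positive integer, then $E\{(Z+1)\cdots(Z+r)\}^{-1}\le u^{-r}$. Hence
$$E(Z+1)^{-r}\le C_r(1+u)^{-r},\qquad\mathrm{var}\{(Z+1)^{-1}\}\le C(1+u)^{-3}.\tag{A2}$$
The second bound follows from the first and the Cauchy–Schwarz inequality, applied to $(Z+1)^{-1}-(u+1)^{-1}=(u-Z)/\{(Z+1)(u+1)\}$.

The variable $R+\sum_jN_j$ is Poisson with mean $\sum_j\lambda_j$. For independent estimators $\hat\lambda_j$, the forecast $\sum_j(\hat\lambda_j-N_j)$ therefore has root mean squared error at most
$$\sum_j|E\hat\lambda_j-\lambda_j|+\Big\{\sum_j\mathrm{var}(\hat\lambda_j)\Big\}^{1/2}+\Big(\sum_j\lambda_j\Big)^{1/2}.\tag{A3}$$

### A·2. *Proof of Proposition* 1

Let $G$ be the law of $1-X$. Ties have probability zero. For $y,s\in[0,1]^N$, let $m(y,s)$ be the number of permutations $\sigma$ with $y_i<s_{\sigma(i)}$ for all $i$, and put $m=1$ if $N=0$. Match the components of $s$ in increasing order. The $i$th smallest, $s_{(i)}$, then has $z_i=\#\{h:y_h<s_{(i)}\}-i+1$ available partners. Thus $m=\prod_iz_i$ whenever $m>0$, a standard count (Diaconis et al., 2001). For the observed data, $z_i=Z(S_{(i)})$.

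Let $g\ge0$ be symmetric in the entry times and, separately, in the exit times. Averaging over permutations of the exit times gives
$$E(g)=e^{-\Lambda(\mathcal I)}\sum_{N\ge0}\frac{\lambda^N}{(N!)^2}\int g(y,s)\,m(y,s)\,dF_2^{\otimes N}(y)\,dG^{\otimes N}(s).\tag{A4}$$

Suppose that $m(y,s)>0$, and append an entry at $-1$ and an exit at $2$. The enlarged configuration has $\prod_i(z_i+1)=Vm$ admissible matchings. Of these, $m$ pair the two new points with each other. Every other matching pairs the new exit with some $y_h$ and the new entry with some $s_i$. Writing $y_{-h}$ and $s_{-i}$ for the vectors with these components removed, we obtain
$$(V-1)\,m(y,s)=I\{m(y,s)>0\}\sum_{h,i}m(y_{-h},s_{-i}),$$
where the left side is read as zero if $m=0$.

Insert this in (A4). The $N^2$ summands have equal integrals, and $N^2/(N!)^2=1/\{(N-1)!\}^2$. A second use of (A4) shows that $E(V-1)$ equals $\lambda$ times the probability that an admissible matching exists after an independent pair $(Y,S)\sim F_2\otimes G$ has been appended to the data.

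Such a matching exists if and only if exits never outnumber entries, that is, $Z(t)+I(Y<t)-I(S<t)\ge0$ for all $t$. Equivalently, $(1-S,Y)\in\mathcal I\cup\mathcal L$. Therefore $E(V-1)=\Lambda(\mathcal I)+E\Lambda(\mathcal L)$. The result follows because the claims in $\mathcal J$ are independent of $\mathcal L$. □

### A·3. *Proof of Proposition* 2

*Bias.* By Proposition 1, $\lambda-E(V-1)=E\Lambda(\mathcal J\setminus\mathcal L)$. Take $(x,y)\in\mathcal J$. If $x>1/2$, any claim in $[0,1/2]\times[0,1-x]$ makes $Z$ positive on $(1-x,1/2]$. If $y>1/2$, any claim in $[0,1-y]\times[0,1/2]$ makes $Z$ positive on $(1/2,y]$. By (A1),
$$E\Lambda(\mathcal J\setminus\mathcal L)\le\lambda Ee^{-\lambda p(X)/B}+\lambda Ee^{-\lambda q(Y)/B}\le2B^2.$$
Conversely, $(x,y)$ is unlinked if no claim has delay at most $1-x$. In the uniform case with $\lambda\ge1$, this gives the lower bound
$$\lambda\int_0^1(1-s)e^{-\lambda s}ds=1-(1-e^{-\lambda})/\lambda\ge1/e.$$

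*Variance.* If $\lambda<1$, then $1\le V\le2^N$ gives $E(V-1)^2\le e^{3\lambda}-1\le C\lambda$. Assume now that $\lambda\ge1$, and put $\varepsilon=\log(e+\lambda)/(1+\lambda)\le1$.

Let $W(t)=\prod_{S_i\le t}\{1+1/Z(S_i)\}$ and $W_1=W(1/2)$. Define $W_2$ in the same way with the coordinates exchanged; it is the product of $1+1/z$ over the upward steps of $Z$ after time $1/2$, where $z$ is the level reached. After time $1/2$, the steps from $z$ to $z-1$ outnumber the steps from $z-1$ to $z$ by $I\{z\le Z(1/2)\}$. It follows that
$$V=\{Z(1/2)+1\}W_1W_2.$$

Given the entry times, the exit times are independent, and $S_i$ has law $G$ conditioned to exceed $Y_i$. The process counting the exits thus has compensator $\int Z\,dA$, where $A(t)=-\log F_1(1-t)$. Denote the associated martingale by $M$. On $[0,1/2]$ we have $A\le\log B$ and $dA\le B\,dG$. Since $(1+1/z)^r\le1+(2^r-1)/z$ for $r,z\ge1$,
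$$EW(t)^r\le1+(2^r-1)\int_0^tEW^r\,dA.$$
These moments are finite because $W\le2^N$. Gronwall's inequality gives $EW(t)^r\le B^{2^r-1}$ for $t\le1/2$.

Put $\Delta_l=W_lF_l(1/2)-1$. Integration by parts yields
$$\Delta_1=\int_0^{1/2}e^{-A(t)}W(t-)\frac{I\{Z(t)>0\}}{Z(t)}\,dM(t)-\int_0^{1/2}e^{-A(t)}W(t)I\{Z(t)=0\}\,dA(t).$$
Let $\Gamma=\int_0^{1/2}W^4(Z+1)^{-1}dA$. For $t\le1/2$, $Z(t)$ is Poisson with mean at least $\lambda F_2(t)/B$. The inequalities of Minkowski and Hölder, with (A1) and (A2), give
$$\|\Gamma\|_4\le C\,E\{1+\lambda p(X)/B\}^{-1}\le C\varepsilon.$$
The second integral in $\Delta_1$ is at most $\Gamma$. For the first integral, the predictable variation and the compensator of the sum of fourth powers of the jumps are both at most $2\Gamma$. The Burkholder–Rosenthal inequality bounds the fourth moment of a martingale by a constant times the expectation of the squared predictable variation plus the sum of fourth powers of the jumps. Hence $E\Delta_1^2+E\Delta_1^4\le C\varepsilon$, and the same holds for $\Delta_2$ by symmetry.

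Finally, $Z(1/2)$ is Poisson with mean $\Lambda(\mathcal C)$, and
$$V-\lambda=\{Z(1/2)+1-\Lambda(\mathcal C)\}W_1W_2+\lambda(\Delta_1+\Delta_2+\Delta_1\Delta_2).$$
Hölder's inequality gives $E(V-\lambda)^2\le C\lambda+C\lambda^2\varepsilon$, as required. □

### A·4. *Proof of Proposition* 3

*The weights.* We have $\Phi_L(1)=1$. On $[-1,1]$, $0\le1-T_L(v)\le\min\{2,L^2(1-v)\}$, so
$$0\le\Phi_L(v)\le\min[1,\,4/\{L^4(1-v)^2\}].$$
By Bernstein's inequality, a polynomial of degree $d$ that is bounded by one on $[-1,1]$ is bounded by $(1+\surd2)^d$ on the complex unit disc. By Cauchy's estimate, its coefficients have absolute sum at most $(d+1)(1+\surd2)^d\le5^d$. Thus $\omega=\sum_i|w_i|$ satisfies $1\le\omega^4\le e^{13(L-1)}$, and
$$|\psi_L(z)-(z+1)^{-1}|\le\omega2^{-z}.\tag{A5}$$

Let $Z$ be Poisson with mean $u$. Since $uE[\{1-(1-t)^{Z+1}\}/(Z+1)]=1-e^{-tu}$,
$$uE\psi_L(Z)=1-\varphi(u),\qquad\varphi(u)=e^{-u/2}\Phi_L\{e^{-u/(4L)}\}.$$
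For $u\le4L$ we have $1-e^{-u/(4L)}\ge u/(8L)$. For $u>4L$ we have $1-e^{-u/(4L)}\ge1/2$, and always $u^2e^{-u/2}\le16$. Consequently
$$0\le\varphi(u)\le\min\{1,256(Lu)^{-2}\}.\tag{A6}$$
From (A2), (A5) and $E4^{-Z}=e^{-3u/4}$ we also obtain
$$uE\psi_L(Z)^2+u^2\,\mathrm{var}\{\psi_L(Z)\}\le C\{(1+u)^{-1}+\omega^2e^{-u/2}\}.\tag{A7}$$

*Bias.* The three groups, the observed claims with $X_i>1/2$ and the observed claims with $Y_i>1/2$ form five independent Poisson processes. Hence $Z_0$, $\hat I_1$ and $\hat I_2$ are independent. We may assume that $\lambda>0$. The count $Z_1(x)$ has mean $u(x)=c_1(x)/3\ge\lambda p(x)/(3B)$, and $\mu_1(dx)=3u(x)F_1(dx)/F_1(1/2)$. Therefore
$$1+E\hat I_1=\frac{1-e_1}{F_1(1/2)},\qquad e_1=\int_{1/2}^1\varphi\{u(x)\}F_1(dx).$$
By (A1) and (A6), $0\le e_1\le\min\{1,96B^2/(L\lambda)\}$. The corresponding quantity $e_2$ has the same bound. Since $E\hat\lambda_L=\lambda(1-e_1)(1-e_2)$, the bias bound follows.

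*Variance.* Conditioning on group 1 gives
$$9\,\mathrm{var}(\hat I_1)=\int_{1/2}^1E\psi_L\{Z_1(x)\}^2\mu_1(dx)+\mathrm{var}\int_{1/2}^1\psi_L\{Z_1(x)\}\mu_1(dx).$$
Apply the Cauchy–Schwarz inequality with respect to $F_1$ to the last term, and then use (A7). This gives
$$\mathrm{var}(\hat I_1)\le C\int_{1/2}^1[\{1+u(x)\}^{-1}+\omega^2e^{-u(x)/2}]F_1(dx).$$
Let $v$ be the larger of the variances of $\hat I_1$ and $\hat I_2$. Under Condition 1, (A1) shows that $v\le C\{\log(e+\lambda)+\omega^2\}/(1+\lambda)$. Under Condition 2, $v\le C\{(1+\lambda)^{-1}+\omega^2e^{-c\lambda}\}$.

The factor $3Z_0$ has mean at most $\lambda$ and variance at most $3\lambda$, and the other two factors in (5) have means in $[0,B]$. By independence,
$$\mathrm{var}(\hat\lambda_L)\le C\lambda+C\lambda(1+\lambda)(v+v^2).$$
Both variance bounds follow. □

### A·5. *Three lemmas for the lower bounds*

Write $\rho=E(R)=\sum_j\Lambda_j(\mathcal J)$. The first two lemmas are standard; see Tsybakov (2009, §2.7.4) and Wu & Yang (2016).

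LEMMA A1. *Consider two priors on portfolios, labelled $+$ and $-$, under which the laws of the data are within total variation distance $1/2$. Let $\rho_+-\rho_-\ge\Delta>0$. Suppose that prior $\pm$ gives probability at least $0.9$ to the portfolios in $\mathcal P$ with $|\rho-\rho_\pm|\le\Delta/4$. Then $\mathcal E(\mathcal P)\ge\Delta/12$.*

*Proof.* For a fixed portfolio, $R$ is independent of the data, so $E(\hat R-R)^2\ge E(\hat R-\rho)^2$. Under one of the priors, the test that compares $\hat R$ with $(\rho_++\rho_-)/2$ errs with probability at least $1/4$. With probability at least $0.15$, the portfolio is then in $\mathcal P$ and $|\hat R-\rho|\ge\Delta/4$. □

LEMMA A2. *If two laws on $[0,h]$ have equal moments up to order $D$, the probability functions of the corresponding Poisson mixtures differ by at most $\sum_{i>D}(2h)^i/i!$ in $\ell_1$-norm.*

*Proof.* Expand $e^{-u}u^z/z!$ in powers of $u$. The absolute values of the coefficients of $u^i$ sum over $z$ to $2^i/i!$, and the $i$th moments differ by at most $h^i$. □

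LEMMA A3. *Let $K=225e^2$. For every integer $D\ge2$ there are laws $\nu_+$ and $\nu_-$ on $[1,D^2]$ with equal moments up to order $D$, with mean at most $K$, and with $\int u^{-1}d(\nu_+-\nu_-)\ge1/K$.*

*Proof.* Let $\delta$ be the uniform distance on $U=[1,D^2]$ from $u^{-2}$ to the space of functions $P(u)/u$, where $P$ is a polynomial of degree at most $D$. We first show that $\delta\ge1/K$.

The function $w(z)=\{(1-z)/(D^2-z)\}^{1/2}$ maps the complement of $U$ in the Riemann sphere conformally onto the right half-plane, with $w(\infty)=1$ and $w(0)=1/D$. Put $w_*=w(-3)$, so that $Dw_*=2D/(D^2+3)^{1/2}>3/2$. The function
$$\frac{1-zP(z)}{(z+3)^2}\Big\{\frac{w(z)-w_*}{w(z)+w_*}\Big\}^2\Big\{\frac{w(z)-1}{w(z)+1}\Big\}^{D-1}$$
is holomorphic off $U$, including at $-3$ and $\infty$, and the expressions in braces have modulus below one. The maximum principle, applied at $z=0$, gives
$$\sup_{u\in U}\frac{|1-uP(u)|}{u^2}\ge\frac19\cdot\frac1{25}\Big(\frac{D-1}{D+1}\Big)^{D-1}\ge\frac1K.$$

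By the Hahn–Banach and Riesz theorems, some signed measure $\sigma$ on $U$ with $|\sigma|(U)=1$ annihilates every $P(u)/u$ and has $\int u^{-2}d\sigma=\delta$. The measure $u^{-1}\sigma(du)$ then annihilates polynomials of degree at most $D$. Its positive and negative parts have a common mass in $[\delta/2,1/2]$, and each has first moment $1/2$. Normalizing them gives $\nu_+$ and $\nu_-$. □

### A·6. *Proofs of Theorems* 1 *and* 2 *and Corollary* 1

*Upper bounds.* The forecast zero has error at most $(n^2+n)^{1/2}$. By (A3) and Proposition 3, the mean squared error of $\hat R_L$ over $\mathcal P_1(n,k)$ is at most
$$C\{k^2/L^2+n\log n+ne^{13(L-1)}\}.$$
With $L=1+\lfloor\ell/26\rfloor$, the last term in braces is at most $ne^{\ell/2}\le Cne^\ell/\ell^2\le C(n+k^2/\ell^2)$. This proves the upper bound in Theorem 1.

For Theorem 2, take $L=1+\lfloor(\log n)/52\rfloor$. The mean squared error is then at most $C\{k^2/(\log n)^2+n+kn^{1/4}\}$, and $kn^{1/4}\le k^2/(\log n)^2+Cn$.

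*Lower bounds from one segment.* Every forecast has mean squared error at least $\mathrm{var}(R)=\rho$. Each class in Theorems 1 and 2 contains a portfolio with $\rho\ge n/4$: take one segment of size $n$ which is uniform or, for Theorem 2, a two-by-two table with equal cells. The minimax errors are therefore at least $n^{1/2}/2$. In particular, we may assume from now on that $n$ exceeds any fixed constant.

Next compare the single-segment intensities $n/2$ and $(n/2)\{1+g(x)\}$, where
$$g(x)=(n\log n)^{-1/2}(1-x)^{-1}I(n^{-1/2}\le1-x\le1/2).$$
Since $0\le g\le1$, all densities lie in $[1/2,2]$ and both portfolios belong to $\mathcal P_1(n,k)$. The Kullback–Leibler divergence between the laws of the data is at most $(n/2)\int g(x)^2(1-x)dx\le1/4$, so their total variation distance is below $1/2$. The values of $\rho$ differ by $(n/2)\int xg(x)dx\ge c(n\log n)^{1/2}$. Lemma A1 gives the first term of $r(n,k)$. It remains only to treat $k\ge n^{1/2}$.

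*Lower bounds from many segments.* Let $P_0,P_1,Q_0,Q_1$ be continuous laws on $[0,1]$ with $(P_1\otimes Q_1)(\mathcal I)=0$. For $\zeta>0$ and $\xi,\eta\ge0$, consider the product measure
$$\zeta^{-1}(\zeta P_0+\xi P_1)\otimes(\zeta Q_0+\eta Q_1)=\zeta P_0\otimes Q_0+\xi P_1\otimes Q_0+\eta P_0\otimes Q_1+\frac{\xi\eta}{\zeta}P_1\otimes Q_1.\tag{A8}$$
The last component is never observed. The data from such a segment can thus be generated from three independent Poisson counts with means $\zeta$, $\xi$ and $\eta$, by a randomization that does not involve the parameters.

Take integers $D\ge2$ and $k'\le k$ and a number $m\ge1$, and put $\gamma=1/(20D)$. For $\theta\in\{+,-\}$, define prior $\theta$ as follows. Independently for each of $k'$ segments, draw a fair sign $\sigma$ and then $u\sim\nu_\sigma$ from Lemma A3. Use (A8) with
$$\zeta=\gamma u,\qquad\xi=(\gamma/m)I(\sigma=\theta),\qquad\eta=\gamma m.$$
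The other segments are empty. With $K'=100K+3$, suppose that
$$K'\gamma mk'\le n,\qquad k'/m\le e^D,\qquad D^2/k'\to0\quad(n\to\infty).\tag{A9}$$
We check the hypotheses of Lemma A1.

Let $H_\pm$ be the mixture of Poisson laws with mean $\gamma u$, where $u\sim\nu_\pm$. Lemma A2 with $h=D/20$ gives $\|H_+-H_-\|_1\le\sum_{i>D}(e/10)^i\le e^{-D}$. The third count is independent of the first two and has the same law under both priors. The joint laws of the first two counts differ by
$$\tfrac12(H_+-H_-)\otimes\{\mathrm{Po}(\gamma/m)-\delta_0\},$$
where $\delta_0$ is the point mass at zero. The total variation distance between the laws of all the data is therefore at most $k'\gamma e^{-D}/m<1/2$.

A segment has size at most $\gamma(u+m+2)$. By Markov's inequality and (A9), $\sum_j\lambda_j\le n$ with prior probability at least $0.99$.

Each of $\zeta$, $\xi$ and $\eta$ has the same marginal law under both priors, while $\xi\eta/\zeta=\gamma I(\sigma=\theta)/u$. The prior means of $\rho$ hence differ by at least $\Delta=k'\gamma/(2K)$. Apart from a constant, the contribution of a segment to $\rho$ lies in $[0,3\gamma u]$, so the prior variance of $\rho$ is at most $9k'\gamma^2KD^2=o(\Delta^2)$.

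Provided that the segment distributions belong to the class in question, Chebyshev's inequality and Lemma A1 now give the lower bound $ck'/D$ for large $n$. These distributions are
$$F_1=\frac{P_0+tP_1}{1+t},\qquad F_2=\frac{Q_0+t'Q_1}{1+t'},\qquad0\le t\le1/m,\quad0\le t'\le m.$$

First take $m=1$, $D=\lceil2\log n\rceil$ and $k'=\min(k,\lfloor nD/K'\rfloor)$. Then (A9) holds for large $n$, uniformly in $k\ge n^{1/2}$, and the lower bound is $c\min(n,k/\log n)$. To obtain Theorem 1(ii), let $P_0=Q_0$ be uniform on $[0,1]$ and let $P_1=Q_1$ have density $\phi$; all densities then lie in $[1/2,2]$. To obtain Theorem 2, let $P_0=Q_0$ be uniform on $[0,1/4]$ and $P_1=Q_1$ uniform on $[1/2,3/4]$; Condition 2 then holds. If $k>n/K'$, then $\ell\ge(\log n)/2$ for large $n$, so Theorem 1(i) follows in this range.

For $n^{1/2}\le k\le n/K'$, take $k'=k$, $m=n/(K'k)$ and $D=\lceil\ell+\log K'\rceil$. Again (A9) holds uniformly in $k$. Let $P_0,P_1,Q_0,Q_1$ be uniform on $[0,1/2]$, $[3/4,1]$, $[0,1/4]$ and $[1/4,1/2]$, respectively. Then $F_1(1/2)\ge1/2$, $F_2(1/2)=1$ and $q(Y)\ge1/2$. Moreover, $p(X)=1$ under $P_0$, and $p(X)$ is uniform on $[0,1/(1+t')]$ under $P_1$. For $v<1$ this gives
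$$\mathrm{pr}\{p(X)\le v\}\le t(1+t')v\le2v.$$
Condition 1 holds, and the lower bound is $ck/\ell$. This completes the proofs of both theorems.

*The corollary.* Necessity follows from Theorem 1(ii). Sufficiency follows from Theorem 1(i), since either $k\le n^{3/4}$ or $\ell\ge(\log n)/2$. □

### A·7. *Proof of Theorem* 3

For $\beta>1$ write $\alpha=\log\{(\beta+1)/(\beta-1)\}$. The map $v\mapsto\cosh\alpha-v\sinh\alpha$ sends $[1/\beta,\beta]$ onto $[-1,1]$. Constants may now depend on $b$, $\beta$, $\lambda_\pm$ and the fixed numbers $\lambda_0$ and $\eta$ chosen below, but not on $k$.

*Lower bound.* Fix $\beta\in(1,b)$ and $\lambda_0\in(\lambda_-,\lambda_+)$. If $P$ has degree at most $D$, then $1-vP(v)$ equals one at $v=0$. The extremal property of Chebyshev polynomials implies that its maximum modulus on $[1/\beta,\beta]$ is at least $1/T_{D+1}(\cosh\alpha)\ge e^{-\alpha(D+1)}$. The uniform distance from $1/v$ to such polynomials $P$ is thus at least $ce^{-\alpha D}$. By the Hahn–Banach theorem, there are laws $\nu_\pm$ on $[1/\beta,\beta]$ with equal moments up to order $D$ and
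$$\int v^{-1}d(\nu_+-\nu_-)\ge ce^{-\alpha D}.$$

Take $D=\lceil(\alpha^{-1}\log k)^{1/2}\rceil$ and $\epsilon=k^{-1/D}/(2\lambda_0\beta)$, which tends to zero. Give the segments the intensities (1), with $v_1,\dots,v_k$ drawn independently from $\nu_+$ or from $\nu_-$. The integrals of $g_1$ and $g_2$ tend to one uniformly in $v$, so these portfolios belong to $\mathcal P_3(k)$ for large $k$.

In each segment the count in the strip is sufficient, and it is Poisson with mean $\lambda_0\epsilon(1-\epsilon)v$. By Lemma A2, the total variation distance between the laws of the data is at most
$$k\sum_{i>D}k^{-i/D}/i!\le e\,k^{-1/D}\to0.$$
By (2), the prior means of $\rho$ differ by at least
$$ck\epsilon e^{-\alpha D}\ge ck\exp\{-2(\alpha\log k)^{1/2}\},$$
while the prior standard deviations are $O(k^{1/2})$. Lemma A1 applies, and letting $\beta\uparrow b$ proves the lower bound.

*Upper bound.* Fix $\beta>b$ and $\eta\in(0,1)$. We expand (4) in polynomial functionals of $\Lambda$ restricted to $\mathcal I$, and estimate a truncation of the expansion without bias.

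The first step is to normalize $c_1$. For $0<\delta<1/2$,
$$\frac{\Lambda([0,\delta]\times[0,1/2])}{\Lambda(\mathcal C)\,\Lambda([0,\delta]\times[0,1-\delta])}=\frac1{\lambda F_1(1/2)F_2(1-\delta)},$$
and $1-b\delta\le F_2(1-\delta)\le1$. The three rectangles lie in $\mathcal I$, and their masses range over a compact subset of $(0,\infty)$. Choose $\delta$ small and apply the Weierstrass approximation theorem. This gives a fixed polynomial $H_1$ in the three masses such that $H_1\lambda F_1(1/2)\in[b/\beta,\beta/b]$ for every admissible segment. Since $p(x)/(1-x)\in[1/b,b]$,
$$v_1(x)=H_1c_1(x)/(1-x)\in[1/\beta,\beta]\qquad(1/2<x<1).$$

The Fourier series of the Poisson kernel $\sinh\alpha/(\cosh\alpha-\cos\vartheta)$ shows that $1/v=\sum_{l\ge0}\pi_l(v)$ on $[1/\beta,\beta]$, where
$$\pi_0=1,\qquad\pi_l(v)=2e^{-\alpha l}T_l(\cosh\alpha-v\sinh\alpha)\quad(l\ge1).$$
For integers $r,l\ge0$, let $U_r=\{x>1/2:e^{-r-1}<1-x\le e^{-r}\}$ and
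$$\Theta_1(r,l)=I(r=l=0)+H_1\int_{U_r}\pi_l\{v_1(x)\}\frac{\mu_1(dx)}{1-x}.$$
Since $\mu_1(dx)\le C(1-x)dx$, we have $|\Theta_1(r,l)|\le Ce^{-r-\alpha l}$. Define $\Theta_2$ by exchanging the coordinates. Then (4) becomes the absolutely convergent series
$$\lambda=\sum_{r_1,l_1,r_2,l_2\ge0}\Lambda(\mathcal C)\,\Theta_1(r_1,l_1)\,\Theta_2(r_2,l_2).$$

Put $\tau=2\{(1-\eta)\alpha\log k\}^{1/2}$, and retain the terms with
$$r_1+\alpha l_1+r_2+\alpha l_2\le\tau.$$
The omitted terms have absolute sum at most $Ce^{-(1-\eta)\tau}$. As $rl\le(r+\alpha l)^2/(4\alpha)$, every retained term satisfies
$$r_1l_1+r_2l_2\le\tau^2/(4\alpha)=(1-\eta)\log k.\tag{A10}$$

The coefficients of $\pi_l$ have absolute sum at most $C^{l+1}$. For large $k$, the retained sum is therefore a linear combination of monomials, with known coefficients of absolute sum at most $C^\tau$. Each monomial has at most $g=\lceil C\tau\rceil$ factors, all linear in $\Lambda$. A factor is the mass of a fixed rectangle, or $c_1(x)/(1-x)$, or the measure $\mu_1(dx)/(1-x)$ against which $x$ is integrated over $U_{r_1}$, or one of the last two with the coordinates exchanged. The factors involving $c_1$ and $c_2$ occur at most $l_1$ and $l_2$ times.

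Allocate the observed claims of the segment independently and uniformly to $g$ groups. In the $i$th factor of each monomial, replace $\Lambda$ by $\hat\Lambda_i$, defined as $g$ times the counting measure of group $i$. The $\hat\Lambda_i$ are independent and have mean $\Lambda$ on $\mathcal I$. The resulting statistic $\hat\lambda$ is thus unbiased for the retained sum.

For $A\subset\mathcal I$ we have $E\hat\Lambda_i(A)^2=g\Lambda(A)+\Lambda(A)^2\le Cg\Lambda(A)$. On $U_r$, $(1-x)^{-1}\le e^{r+1}$, and the rectangles defining $c_1(x)$ lie in a single rectangle of mass at most $Ce^{-r}$. Also $\mu_1(U_r)\le Ce^{-2r}$. Each estimated monomial is hence nonnegative and bounded by a product of independent variables. Those arising from $c_1$ and $c_2$ have second moments at most $Cge^{r_1}$ and $Cge^{r_2}$, and all the others have second moments at most $Cg$. By (A10) and Minkowski's inequality,
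$$E\hat\lambda^2\le C^{2\tau}(Cg)^gk^{1-\eta}=k^{1-\eta+o(1)},$$
since $g=O\{(\log k)^{1/2}\}$.

By (A3), the forecast $\sum_j(\hat\lambda_j-N_j)$ has error at most
$$Cke^{-(1-\eta)\tau}+k^{1-\eta/2+o(1)}+(k\lambda_+)^{1/2},$$
uniformly over $\mathcal P_3(k)$. The first term dominates. Letting $\eta\downarrow0$ and $\beta\downarrow b$ completes the proof. □

## REFERENCES

AJNE, B. (1994). Additivity of chain-ladder projections. *ASTIN Bull.* **24**.

CAI, T. T. & LOW, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**.

CALCETERO-VANEGAS, S., BADESCU, A. L. & LIN, X. S. (2023). Claim reserving via inverse probability weighting: a micro-level chain-ladder method. arXiv:2307.10808.

CHAPMAN, D. G. (1951). Some properties of the hypergeometric distribution with applications to zoological sample censuses. *Univ. Calif. Publ. Statist.* **1**.

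CREVECOEUR, J., ANTONIO, K. & VERBELEN, R. (2019). Modeling the number of hidden events subject to observation delay. *Eur. J. Oper. Res.* **277**.

DIACONIS, P., GRAHAM, R. & HOLMES, S. P. (2001). Statistical problems involving permutations with restricted positions. *IMS Lecture Notes Monogr. Ser.* **36**.

GOOD, I. J. & TOULMIN, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43**.

HE, S. & YANG, G. L. (1998). Estimation of the truncation probability in the random truncation model. *Ann. Statist.* **26**.

HIABU, M. (2017). On the relationship between classical chain ladder and granular reserving. *Scand. Actuar. J.* **2017**.

HIABU, M., MAMMEN, E., MARTÍNEZ-MIRANDA, M. D. & NIELSEN, J. P. (2016). In-sample forecasting with local linear survival densities. *Biometrika* **103**.

JIAO, J., VENKAT, K., HAN, Y. & WEISSMAN, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* **61**.

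KEIDING, N. & GILL, R. D. (1990). Random truncation models and Markov processes. *Ann. Statist.* **18**.

KHAN, S. & TAMER, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78**.

LAGAKOS, S. W., BARRAJ, L. M. & DE GRUTTOLA, V. (1988). Nonparametric analysis of truncated survival data, with application to AIDS. *Biometrika* **75**.

LEE, Y. K., MAMMEN, E., NIELSEN, J. P. & PARK, B. U. (2015). Asymptotics for in-sample density forecasting. *Ann. Statist.* **43**.

LEPSKI, O., NEMIROVSKI, A. & SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* **113**.

MARTÍNEZ-MIRANDA, M. D., NIELSEN, J. P., SPERLICH, S. & VERRALL, R. (2013). Continuous chain ladder: reformulating and generalizing a classical insurance problem. *Expert Syst. Appl.* **40**.

ORLITSKY, A., SURESH, A. T. & WU, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Nat. Acad. Sci.* **113**.

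SEKAR, C. C. & DEMING, W. E. (1949). On a method of estimating birth and death rates and the extent of registration. *J. Am. Statist. Assoc.* **44**.

STUTE, W. & WANG, J.-L. (2008). The central limit theorem under random truncation. *Bernoulli* **14**.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

VALIANT, G. & VALIANT, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *Proc. 43rd ACM Symp. Theory of Computing*.

WANG, Y., YING, A. & XU, R. (2024). Doubly robust estimation under covariate-induced dependent left truncation. *Biometrika* **111**.

WOODROOFE, M. (1985). Estimating a distribution function with truncated data. *Ann. Statist.* **13**.

WU, Y. & YANG, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* **62**.

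WU, Y. & YANG, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47**.

ZENG, Z., BALAKRISHNAN, S., HAN, Y. & KENNEDY, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
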